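# THIN ELLIPSOIDS VERSUS THE NUMBER OF SUBPROBLEMS IN DETERMINISTIC METHODS FOR THE LINEAR LEAST SQUARES PROBLEM WITH LINEAR INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior point methods use ellipsoids that become thin near a solution, and hybrid methods try to avoid this by fixing variables. We determine the cost of keeping the ellipsoids round. We consider linear least squares problems with $n$ nonnegative variables and $m$ inequalities, started on the central path. A method is deterministic and learns the data only through exact solutions of ellipsoidal subproblems; other computation is not counted. Let $N=n+m$ and $n=O(m)$, and let the ratio of the nonzero axes of every ellipsoid be at most $K$. Then, up to factors logarithmic in $N$ and $1/\epsilon$,
$$\min\Big\{n,\ \sqrt N+\sqrt{N/(\epsilon K)}\Big\}$$
subproblems are necessary and sufficient in the worst case to reduce the error to $\epsilon$ times the initial duality gap. The upper bound is attained by a new algorithm that fixes no variables. The lower bound allows every active set strategy, and holds for nondegenerate, strictly convex problems.

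## 1. Introduction

In [16], Sagara and Fukushima combine an interior trust region method for constrained least squares with an active set strategy. A variable is fixed when it falls below a threshold, so that the trust region ellipsoid does not become thin. They expect the advantage of the interior point approach to survive this modification. The purpose of this paper is to find out whether any deterministic method built on such subproblems can have both round ellipsoids and the worst case efficiency of interior point methods.

Path-following methods reduce the duality gap by a factor $\epsilon$ with $O(\sqrt N\ln(1/\epsilon))$ linear systems, where $N$ is the number of inequalities [11]. The axis ratio of their ellipsoids typically grows like $1/\epsilon$, and many remedies have been studied. Polyak [14] shifts the barrier. Pougkakiotis and Gondzio [15] add a regularization, which tends to zero with the barrier parameter. Monteiro, O'Neal and Tsuchiya [12] bound a preconditioned condition number in terms of the constraint matrix. Lin, Ma, Ye and Zhang [9] keep a single matrix throughout and obtain a bound that is nearly linear in $1/\epsilon$. Graven and Nannicini [5] exhibit an obstacle to iterative refinement. The lower bounds in [1, 4, 17] concern particular families of interior point iterates, and those in [7, 13] concern matrix-vector products. These results leave open how much ill-conditioning is necessary, and whether fixing variables can replace it.

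We consider the problem
$$\text{minimize }\ \tfrac12\|F(x)\|^2\quad\text{subject to }\ A^Tx\le b,\ \ x\ge0, \tag{1.1}$$
where $A\in R^{n\times m}$ and $F$ is affine. This is the form of a Gauss-Newton model for a nonlinear problem. Let $y$ be the vector of slacks, $z=(x,y)$ and $N=n+m$. Regarding $F$ as a function of $z$, we obtain
$$\text{minimize }\ f(z)=\tfrac12\|F(z)\|^2\quad\text{subject to }\ A^Tx+y=b,\ \ z\ge0. \tag{1.2}$$

Suppose that a point on the central path is given, and scale the variables so that the interior ellipsoid at that point is a sphere. Consider deterministic methods that obtain information only by solving subproblems whose ellipsoids have axis ratio at most $K$, with arbitrary sets of fixed variables. Let $T^*$ be the least number of subproblems with which such a method can guarantee an error of at most $\epsilon$ times the initial duality gap. Precise definitions are in Section 2. For $0<\epsilon\le1/4$ and $1\le K\le\infty$, we prove
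$$c\,\min\Big\{n,\ m,\ \sqrt N+\sqrt{\frac N{\epsilon K}}\Big\}\ \le\ T^*\ \le\ \min\Big\{n,\ C\sqrt N\ln N\Big(\ln\frac1\epsilon+\frac1{\sqrt{\epsilon K}}\Big)\Big\}, \tag{1.3}$$
where $c$ and $C$ are positive absolute constants. For $n=m$, this has three consequences in the model just described.

* Up to logarithmic factors, an axis ratio of $1/\epsilon$ is necessary and sufficient for a bound of order $\sqrt N$. No rule for fixing variables lowers this threshold.
* If $\epsilon\le1/(KN)$, then order $N$ subproblems are needed. This is as many as it takes to recover the whole problem.
* Spheres alone give the bound $O(\sqrt{N/\epsilon}\,\ln N)$, with the same matrix in every subproblem.

The proposed algorithm changes its ellipsoid only when the gap has fallen by a constant factor. An inner iteration after each such reduction is also used in [18], where the concern is running time. Our inner iteration enlarges a subspace of known directions until it contains a well-centered point. It takes from discrepancy theory [8, 10] the device of moving orthogonally to a weight vector while freezing heavy coordinates. It is also related to chasing nested convex bodies [2] and to learning the important part of a matrix during an iteration [6]. The lower bound uses a resisting oracle, in the tradition of [7, 13].

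The paper is organized as follows. Section 2 defines the subproblems and describes the algorithm. Section 3 proves the upper bound in (1.3). Section 4 proves the lower bound and applies it to the method of [16].

## 2. Algorithm

First, we specify the setting. Let $e$ be the vector of ones, let $e_i$ be the $i$th coordinate vector, and put
$$L=L(A)=\{(p,q)\in R^N\mid A^Tp+q=0\}.$$
We assume that
$$e\ \text{ is feasible for (1.2)},\qquad \nabla f(e)-e\in L^\perp. \tag{2.1}$$
Thus $e$ minimizes $f(z)-\sum_i\ln z_i$ on the feasible region. Any problem with a known point on its central path takes this form after the variables and $f$ are scaled.

Let $H$ be the Hessian of $f$, and define the $N$-dimensional subspace
$$\mathcal M=\{(d,\lambda)\mid d\in L,\ \lambda-Hd\in L^\perp\}.$$
On $\mathcal M$ we have $d^T\lambda=d^THd\ge0$. If $(z,s)\in(e,e)+\mathcal M$ is nonnegative, then $z$ is feasible and $\nabla f(z)-s\in L^\perp$. By convexity,
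$$f(z)-f^*\le z^Ts, \tag{2.2}$$
where $f^*$ is the optimal value. The initial pair $(e,e)$ has gap $N$. We call a feasible $z$ *$\epsilon$-optimal* if $f(z)-f^*\le\epsilon N$.

A subproblem is specified by semi-axes $\delta_i\in[0,\infty]$, a vector $g$, and prescribed values for the components $d_i$ with $\delta_i=0$. These components correspond to fixed variables. The subproblem is to minimize
$$g^Td+\tfrac12d^THd+\tfrac12\sum_{\delta_i>0}(d_i/\delta_i)^2$$
over the vectors $d\in L$ with the prescribed components. This includes the Lagrangian form of subproblem (2.3) in [16]. With a suitable right-hand side $r$, its optimality conditions are
$$Pd+(I-P)\lambda=r,\qquad(d,\lambda)\in\mathcal M,\qquad P=\mathrm{diag}\big(1/(1+\delta_i^2)\big). \tag{2.3}$$
Its *thinness* is the ratio of the largest to the smallest nonzero $\delta_i$. We use the convention $\infty/\infty=1$, and assign thinness 1 if all $\delta_i$ vanish. A classical active set subproblem has $\delta_i\in\{0,\infty\}$ and hence thinness 1. A primal-dual Newton system has $\delta_i=\sqrt{z_i/s_i}$.

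A *method* is deterministic and uses exact arithmetic. It learns about $A$ and $F$ only by submitting pairs $(\delta,r)$, and receives either the unique solution of (2.3) or the message that the system is singular. Every submission counts as one subproblem, and other computation is free. We define $T^*=T^*(n,m,\epsilon,K)$ as the least number of subproblems of thinness at most $K$ with which some method finds an $\epsilon$-optimal point of every problem satisfying (2.1).

Next, we describe the idea of the algorithm. Let $V\subset\mathcal M$ be the span of the solutions obtained so far. A *phase* starts with a number $\mu\in(0,1]$ and a positive pair such that
$$(z,s)\in(e,e)+V,\qquad z_is_i\ge\mu\ \ (i=1,\dots,N),\qquad z^Ts\le2N\mu. \tag{2.4}$$
Its aim is to establish (2.4) for $\mu/4$. Throughout the phase we use $D=\mathrm{diag}(\delta_i)$, where
$$\delta_i=\min\big\{K^{1/2},\ \max\{K^{-1/2},\sqrt{z_i/s_i}\}\big\}. \tag{2.5}$$
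To *split* a vector $r$ means to solve
$$D^{-1}d+D\lambda=r,\qquad(d,\lambda)\in\mathcal M, \tag{2.6}$$
and to add $(d,\lambda)$ to $V$. After a scaling of rows, (2.6) is a subproblem of thinness at most $K$. It is nonsingular because $d^T\lambda\ge0$ on $\mathcal M$. Every vector split in the phase belongs to the subspace
$$E=\{D^{-1}d+D\lambda\mid(d,\lambda)\in V\}.$$

The best pair that can be formed from the known directions solves
$$\begin{array}{ll}\text{minimize}&z'^Ts'\\ \text{subject to}&(z',s')\in(e,e)+V,\quad z',s'>0,\quad z'_is'_i\ge\mu/4\ \ (i=1,\dots,N).\end{array} \tag{2.7}$$
This is a convex problem. To detect when its value is too large, let $Q$ be the set of pairs $(\zeta,\sigma)\ge0$ such that
$$z'^Ts'-\sigma^Tz'-\zeta^Ts'+\sum_i\sqrt{\mu\zeta_i\sigma_i}\ \ge\ \frac{N\mu}2\qquad\text{for all }(z',s')\in(e,e)+V, \tag{2.8}$$
and put
$$\hat Q=\{D^{-1}\zeta+D\sigma\mid(\zeta,\sigma)\in Q\}.$$
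The set $Q$ is closed and convex, and it shrinks as $V$ grows. We split vectors until it becomes empty. They are selected by a weight vector $w$ and the integer
$$k=1+\Big\lfloor\sqrt N\Big(4+\frac3{\sqrt{K\mu}}\Big)\ln(2N)\Big\rfloor. \tag{2.9}$$
An index $i$ is called *heavy* if $w_i\ge N/k$.

**Algorithm**

**Initialize:** $(z,s):=(e,e)$; $\mu:=1$; $V:=\{0\}$.

**while** $2\mu>\epsilon$ **do**

1. Define $D$ and $k$ by (2.5) and (2.9). Split $(D^{-1}+D)e$. Put $w:=e$.
2. Split $w$. Split $e_i$ for every heavy $i$ for which this has not yet been done in the present phase.
3. **If** $Q\ne\emptyset$, **then** let $a^*$ be the shortest vector in the orthogonal projection of $\hat Q$ onto $E^\perp$. Put $\theta:=a^*/\|a^*\|$ and $w_i:=w_i\exp(\theta_i)$ for all $i$, and return to Step 2.
4. Let $(z,s)$ be a solution of (2.7). Put $\mu:=\mu/4$.

**endwhile**

Steps 3 and 4 use only vectors already obtained, so they require no subproblems.

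## 3. Convergence

We first show that $\hat Q$ lies far from $E$ in the Euclidean norm, although it is bounded in the $\ell_1$ norm. These two facts will limit the length of a phase.

**Proposition 3.1** *Suppose that (2.4) holds and that Step 1 has been executed.*

(a) *Problem (2.7) has a solution. If $Q$ is empty, its value is less than $N\mu/2$.*

(b) *Every $a\in\hat Q$ satisfies $\mathrm{dist}(a,E)\ge\sqrt{N\mu}$.*

(c) *The set $Q$ is compact, and every $a\in\hat Q$ satisfies $a\ge0$ and $e^Ta\le4N\sqrt\mu+3N/\sqrt K$.*

**Proof.** (a) For $(z',s')=(e+d,e+\lambda)$ with $(d,\lambda)\in V$, we have
$$z'^Ts'=e^Tz'+e^Ts'-N+d^THd.$$
Hence the objective of (2.7) is convex on the affine set, and its feasible level sets are compact. Write the product constraints as $\ln z'_i+\ln s'_i\ge\ln(\mu/4)$. The pair $(e,e)$ satisfies them strictly. Thus there is a solution $(z^+,s^+)$ with multipliers $\pi_i\ge0$.

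Put $\sigma_i=\pi_i/z_i^+$ and $\zeta_i=\pi_i/s_i^+$. By the Kuhn-Tucker conditions, $(z^+,s^+)$ minimizes $z'^Ts'-\sigma^Tz'-\zeta^Ts'$ on $(e,e)+V$. The minimum is $(z^+)^Ts^+-2\sum_i\pi_i$. Complementary slackness gives $\sqrt{\mu\zeta_i\sigma_i}=2\pi_i$. Therefore the least value of the left side of (2.8) is $(z^+)^Ts^+$. If $(\zeta,\sigma)\notin Q$, this value is less than $N\mu/2$.

(b) Let $(\zeta,\sigma)\in Q$ and $(z',s')\in(e,e)+V$. Since $t-\sqrt{\mu t}\ge-\mu/4$ for $t\ge0$, (2.8) gives
$$(z'-\zeta)^T(s'-\sigma)\ge\frac{N\mu}2+\sum_i\big(\zeta_i\sigma_i-\sqrt{\mu\zeta_i\sigma_i}\big)\ge\frac{N\mu}4.$$
The inequality $\|p+q\|^2\ge4p^Tq$ then yields
$$\|D^{-1}z'+Ds'-(D^{-1}\zeta+D\sigma)\|^2\ge N\mu.$$
By Step 1, $D^{-1}z'+Ds'$ ranges over all of $E$. This proves (b).

(c) Let $(\zeta,\sigma)\in Q$ and $\beta=\sigma^Tz+\zeta^Ts$. From $z_is_i\ge\mu$ we obtain
$$\sum_i\sqrt{\mu\zeta_i\sigma_i}\le\sum_i\sqrt{(\sigma_iz_i)(\zeta_is_i)}\le\beta/2.$$
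Taking $(z',s')=(z,s)$ in (2.8) gives $\beta\le4N\mu$. Taking $(z',s')=(e,e)$ then gives $e^T(\zeta+\sigma)\le N+\beta/2\le3N$. In particular, $Q$ is compact. By (2.4) and (2.5),
$$\delta_i^{-1}\le s_i/\sqrt\mu+K^{-1/2},\qquad\delta_i\le z_i/\sqrt\mu+K^{-1/2}.$$
Consequently $e^T(D^{-1}\zeta+D\sigma)\le\beta/\sqrt\mu+3N/\sqrt K$, as required. □

Now we establish the upper bound.

**Theorem 3.1** *Let $F$ be affine, let (2.1) hold, and let $0<\epsilon\le1/4$ and $1\le K\le\infty$. The algorithm obtains an $\epsilon$-optimal point with*
$$O\Big(\sqrt N\ln N\Big(\ln\frac1\epsilon+\frac1{\sqrt{\epsilon K}}\Big)\Big)$$
*subproblems of thinness at most $K$. It fixes no variables and uses at most $\lceil\log_4(2/\epsilon)\rceil$ different ellipsoids. Moreover, $T^*\le n$.*

**Proof.** Consider a phase for which (2.4) holds. By Proposition 3.1, the vector $a^*$ in Step 3 exists and has norm at least $\sqrt{N\mu}$. Since it is the shortest vector of a convex set, we have
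$$\theta^Ta\ge\sqrt{N\mu}\qquad\text{for all }a\in\hat Q. \tag{3.1}$$
Also $\theta\perp E$. By Step 2, this implies $\theta^Tw=0$, and $\theta_i=0$ for every heavy $i$. Using $\exp(t)\le1+t+t^2$ for $|t|\le1$, we get
$$\sum_iw_i\exp(\theta_i)\le\sum_iw_i+\sum_iw_i\theta_i^2\le\sum_iw_i+\frac Nk.$$
Thus $\sum_iw_i\le2N$ during the first $k$ updates. The weight of a heavy index never changes again, so at most $2k$ indices become heavy during these updates.

Suppose that $k$ updates occur, with vectors $\theta^1,\dots,\theta^k$. Choose $a$ in the set $\hat Q$ used for the last one. The sets are nested, so (3.1) applies to $a$ at every update. With the final weights, Proposition 3.1(c) gives
$$k\sqrt{N\mu}\le\sum_{t=1}^k(\theta^t)^Ta=\sum_ia_i\ln w_i\le\Big(4N\sqrt\mu+\frac{3N}{\sqrt K}\Big)\ln(2N).$$
This contradicts (2.9). Hence Step 2 is executed at most $k$ times, and the phase uses at most $3k+1$ subproblems. By Proposition 3.1(a), Step 4 establishes (2.4) for the next phase.

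There are $\lceil\log_4(2/\epsilon)\rceil$ phases. Their parameters $\mu=1,1/4,\dots$ exceed $\epsilon/2$, so the sum of $\mu^{-1/2}$ is at most $2\sqrt{2/\epsilon}$. Summing $3k+1$ gives the stated bound. At termination $z^Ts\le\epsilon N$, and (2.2) applies.

Finally, take $D=I$ and split $e_1,\dots,e_n$. A solution of (2.6) has $d=0$ only if $r\in L^\perp$, and $L^\perp$ meets the span of $e_1,\dots,e_n$ only at zero. Hence the resulting vectors $d$ form a basis of $L$. The $n$ solutions and $\{0\}\times L^\perp$ together span $\mathcal M$. A nonnegative pair in $(e,e)+\mathcal M$ with zero gap can then be found without further subproblems. □

## 4. Lower bound

We call $A$ *nondegenerate* if all its square submatrices are nonsingular. This implies the rank assumption (2.6) of [16] for every set of at most $n$ fixed variables. Throughout this section $b=A^Te+e$, and
$$\varphi(A)=\min\{e^Tz\mid z\in e+L(A),\ z\ge0\}.$$

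We prove the bound for a more generous supply of information. A *query* is a system
$$Pd+(I-P)\lambda=r,\qquad d\in L,\quad\lambda\in L^\perp, \tag{4.1}$$
where $P$ is any symmetric matrix with eigenvalues in $[0,1]$. Write these eigenvalues as $1/(1+\delta_i^2)$, and put
$$S_0=\ker(I-P),\qquad S_\infty=\ker P.$$
If $r=0$, all products $d_i\lambda_i$ in an orthonormal eigenbasis are nonpositive, and their sum is zero. It follows that, for a subspace $L$ of any dimension,
$$\text{(4.1) is nonsingular}\iff L\cap S_\infty=\{0\}\ \text{ and }\ L^\perp\cap S_0=\{0\}. \tag{4.2}$$

We say that the query is *$K$-admissible* if, in some orthonormal eigenbasis, one can set aside at most $N/16$ eigenvectors that are coordinate vectors, so that the remaining $\delta_i$ in $(0,\infty)$ have ratios at most $K$. Any number of the $\delta_i$ may be $0$ or $\infty$. In particular, products with $A$ and $A^T$ are 1-admissible queries.

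We need a way to increase one component of a vector, subject to linear equations, while changing the others very little. The proof uses the maximal volume argument familiar from subset selection [3].

**Proposition 4.1** *Let $k$ and $\rho$ be positive integers, let $W\subset R^N$ be a subspace of dimension at most $k$, and let $J$ be a set of more than $2k\rho$ indices. Then there are $i\in J$ and a vector $c$ supported on $J\setminus\{i\}$ such that*
$$e_i+c\perp W,\qquad\|c\|_\infty\le1/\rho,\qquad\|c\|^2\le1/\rho.$$

**Proof.** Let $a_l^T$ be the rows of a matrix whose columns form a basis of $W$. Choose disjoint subsets $J_1,\dots,J_\rho$ of $J$, each of size $2k$, in succession. Among the indices still available, let $J_j$ maximize the determinant of $\sum_{l\in J_j}a_la_l^T$, taken on the span of all available $a_l$. This determinant is positive. Let $i$ be an index left over at the end. If $a_i=0$, take $c=0$.

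Otherwise fix $j$, and put $G=\sum_{l\in J_j\cup\{i\}}a_la_l^T$ on the corresponding span. The numbers $\tau_l=a_l^TG^{-1}a_l$, for $l\in J_j\cup\{i\}$, sum to at most $k$. Since $\det(G-a_la_l^T)=(1-\tau_l)\det G$, the smallest of them is $\tau_i$. Hence $\tau_i<1/2$. We have
$$a_i=\sum_{l\in J_j}\frac{a_l^TG^{-1}a_i}{1-\tau_i}\,a_l,$$
and the squares of these coefficients sum to $\tau_i/(1-\tau_i)\le1$. Let $-c$ be the average of the $\rho$ coefficient vectors. Their supports are disjoint, which gives both bounds. □

**Proposition 4.2** *Let $0<\epsilon\le1/4$ and $1\le K\le\infty$. Suppose that a deterministic procedure makes at most $T$ queries, all $K$-admissible, where*
$$T\le10^{-5}\min\Big\{n,\ m,\ \sqrt N+\sqrt{N/(\epsilon K)}\Big\}. \tag{4.3}$$
*Then there are nondegenerate matrices $A$ and $A'$ for which it receives the same answers, and*
$$\varphi(A)-\varphi(A')>\tfrac32\epsilon N.$$

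**Proof.** We answer the queries without committing to $L$. We maintain a vector $u$ which would make $\varphi$ small if it belonged to $L$, and a vector $v$ which would make $\varphi$ large if it belonged to $L^\perp$.

*Step 1: Parameters and invariants.* We distinguish two cases:
$$\begin{array}{lll}\text{Case I }(\epsilon K<1):&\eta=\epsilon,&\alpha=\max\{1,\sqrt{8\epsilon NK}\};\\[2pt] \text{Case II }(\epsilon K\ge1):&\eta=1/4,&\alpha=\sqrt{2N}.\end{array}$$
In both cases (4.3) gives
$$T\alpha\le N/4000,\qquad3T<\min\{n,m\}. \tag{4.4}$$
Divide the indices into sets $I_1$ and $I_2$, each of size at least $N/3$. Let $z^0$ equal $1-3\eta$ on $I_1$ and $\eta$ on $I_2$. Define $s^0$ with the two sets exchanged. In Case II, $z^0=s^0=e/4$.

We maintain orthogonal subspaces $Y$ and $\Lambda$, initially zero, such that every solution given as an answer lies in $Y\times\Lambda$. A query adds at most three dimensions to each. Let
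$$\mathcal G=\{L\mid Y\subset L\subset\Lambda^\perp,\ \dim L=n\}.$$
A query is declared singular only if it is singular throughout $\mathcal G$. Call $L\in\mathcal G$ *regular* if it comes from a nondegenerate matrix and all queries so far, other than those declared singular, are nonsingular at $L$. All answers are then correct for every regular $L$.

We shall always keep a regular subspace in $\mathcal G$. Regularity means that finitely many polynomials in the orthogonal projector onto $L$ do not vanish. Since $\mathcal G$ is a Grassmannian, and hence a connected analytic manifold, the regular subspaces are open and dense in it.

We also maintain $u\perp\Lambda$ and $v\perp Y$, starting from $u=z^0-e$ and $v=s^0-e$. Initially
$$u^Tv=3\eta(1-\eta)N,\qquad e^Tu+e^Tv=-(1+2\eta)N. \tag{4.5}$$
Apart from perturbations, we shall preserve (4.5) and the inequalities
$$e+u\ge z^0+w,\qquad e+v\ge s^0+w',\qquad\|w\|_\infty,\ \|w'\|_\infty\le1/8. \tag{4.6}$$
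Here $w$ and $w'$ are initially zero. In Case I they are supported on $I_1$ and $I_2$, respectively.

By a *perturbation* we mean a change of $u$ or $v$ that can be taken arbitrarily small. Only a bounded number occur per query. We choose them so that their total effect on each component, and on each of $e^Tu$, $e^Tv$ and $u^Tv$, is less than $\epsilon/4$. Therefore, at all times,
$$e+u>0,\qquad e+v>0,\qquad0<u^Tv\le4\eta N. \tag{4.7}$$

By (4.4), some member of $\mathcal G$ is orthogonal to $v$. Approximate it by a regular $L$ and project $v$ onto $L^\perp$. Thus, after a perturbation, there is a regular $L$ with $v\in L^\perp$. Likewise, after a perturbation, there is a regular $L'$ with $u\in L'$.

Now consider a new query. If it is singular throughout $\mathcal G$, we say so. Otherwise it is nonsingular on an open dense set, and we include it in the definition of regularity.

*Step 2: Queries with many new fixed directions.* Suppose that $\dim(S_0\cap Y^\perp)\ge3$. Take a regular $L$ with $v\in L^\perp$, and let $(d,\lambda)$ solve (4.1) for it. If $\lambda\in\Lambda$, give this answer and add $d$ to $Y$.

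Otherwise choose a nonzero $\nu\in S_0\cap Y^\perp$ orthogonal to $d$ and $u$. By (4.2), $\nu\notin L^\perp$, so $\lambda$ and $\nu$ are independent modulo $\Lambda$. Choose $\omega,\omega'\in\Lambda^\perp$ with
$$\omega^T\lambda=\omega'^T\nu=1,\qquad\omega^T\nu=\omega'^T\lambda=0.$$
The subspace $L_t=(I-t\omega\nu^T)L$ has dimension $n$, contains $Y$ and $d$, and is orthogonal to $\Lambda$ and $\lambda+t\nu$. Its projector is rational in $t$, so it is regular for all but finitely many $t$. Since $(I-P)\nu=0$, its answer is $(d,\lambda+t\nu)$.

Give this answer for a large $t$ at which $L_t$ is regular, and add its two vectors to $Y$ and $\Lambda$. The perturbation $u:=u-(u^T\lambda/t)\omega'$ restores $u\perp\Lambda$, while $v\perp Y$ still holds. Thus this query costs only perturbations.

If $\dim(S_\infty\cap\Lambda^\perp)\ge3$, the same argument applies with $(L,Y,d,u,P)$ and $(L^\perp,\Lambda,\lambda,v,I-P)$ exchanged.

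*Step 3: Reduction of the remaining queries.* Now both dimensions are at most two. Take a regular $L$ with $v\in L^\perp$. By (4.2), adding at most two vectors of $L$ to $Y$ makes $S_0\cap Y^\perp=\{0\}$. Next take a regular $L'$ containing $u$. Adding at most two vectors of $L'^\perp$ to $\Lambda$ makes $S_\infty\cap\Lambda^\perp=\{0\}$. In particular,
$$\dim S_0\le\dim Y,\qquad\dim S_\infty\le\dim\Lambda.$$
The query is now nonsingular for every subspace between $Y$ and $\Lambda^\perp$.

Let $(d_0,\lambda_0)$ solve (4.1) with $Y$ in place of $L$. If $\lambda_0\in\Lambda$, this is the answer throughout $\mathcal G$, and we give it. Otherwise perturb $u$ within $\Lambda^\perp$ so that $\lambda_0^Tu\ne0$.

For each $h\in R^N$ there are unique vectors $\hat h\in h+Y$ and $Bh\in Y^\perp$ such that $P\hat h=(I-P)Bh$. They depend linearly on $h$. In the eigenbasis of $P$,
$$h'^TBh=\hat h'^{\,T}Bh=\sum_{0<\delta_i<\infty}\delta_i^{-2}\hat h'_i\hat h_i.$$
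Hence $B$ is symmetric and positive semidefinite. Write $\|h\|_B=(h^TBh)^{1/2}$.

Let $\delta_{\min}$ and $\delta_{\max}$ be the extreme finite positive semi-axes among those not set aside. Suppose that $h$ is orthogonal to $Y$, $S_0$, $S_\infty$ and the eigenvectors set aside. The Cauchy-Schwarz inequality gives
$$\|h\|^2=h^T\hat h\le\delta_{\max}\|h\|\,\|h\|_B,\qquad\|h\|_B^2=h^TBh\le\delta_{\min}^{-1}\|h\|\,\|h\|_B.$$
Therefore
$$\|h\|/\delta_{\max}\le\|h\|_B\le\|h\|/\delta_{\min}. \tag{4.8}$$

*Step 4: The answer.* Call an index $l$ *usable* if $|w_l|,|w'_l|\le1/16$ and $e_l$ has not been set aside. The subspace
$$W=Y+\Lambda+S_0+S_\infty+\mathrm{span}\{e,u,v,\lambda_0,Bu,w,w'\}$$
has dimension at most $k=19T$. Put $\rho=\lceil16\alpha\rceil$. Step 5 will show that each of $I_1$ and $I_2$ contains more than $2k\rho$ usable indices. Proposition 4.1 then gives vectors
$$\xi_j=e_{i_j}+c_j\perp W\qquad(j=1,2),$$
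supported on the usable indices of $I_j$. They are orthogonal and have norm at least 1. In Case II, exchange their names if necessary so that $\|\xi_2\|_B\le\|\xi_1\|_B$. Put
$$\beta=\frac{u^Tv}{\alpha\|\xi_2\|^2},\qquad h=\frac\alpha2\xi_1-\beta\xi_2.$$

We claim that
$$\beta\|\xi_2\|_B\le\frac\alpha2\|\xi_1\|_B. \tag{4.9}$$
In Case II this follows from $\beta\le N/\alpha=\alpha/2$. In Case I, (4.7) and (4.8) give
$$\beta\|\xi_2\|_B\le\frac{4\epsilon N}{\alpha\delta_{\min}}\le\frac{4\epsilon NK}{\alpha\delta_{\max}}\le\frac\alpha2\|\xi_1\|_B.$$

The affine function $\psi(\theta)=h^TB(h-\theta\xi_1)$ is positive at $0$ by (4.8). By (4.9),
$$\psi(\alpha)=\beta^2\|\xi_2\|_B^2-\tfrac14\alpha^2\|\xi_1\|_B^2\le0.$$
Choose $\theta\in(0,\alpha]$ with $\psi(\theta)=0$, and set
$$u^+=u+\theta\xi_1,\qquad v^+=v+\alpha\xi_2.$$
These changes preserve $e^Tu$, $e^Tv$ and $u^Tv$.

Since $h^TBu=0$, we have $\|u+h\|_B^2\ge\|h\|_B^2>0$. Define
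$$t=\frac{\lambda_0^Tu}{\|u+h\|_B^2}\ne0,\qquad d=d_0+t(\hat u+\hat h),\qquad\lambda=\lambda_0-tB(u+h).$$
Then $Pd+(I-P)\lambda=r$. Moreover, $d\in Y+t(u+h)\subset\Lambda^\perp$, and $\lambda$ is orthogonal to $Y$ and to $u+h$. Thus $Y+\mathrm{span}\{d\}$ and $\Lambda+\mathrm{span}\{\lambda\}$ are orthogonal, and $(d,\lambda)$ is the answer for some $L^*\in\mathcal G$. The choices of $\beta$ and $\theta$ give
$$d^Tv^+=t\big(u^Tv-\alpha\beta\|\xi_2\|^2\big)=0,\qquad\lambda^Tu^+=\lambda^T(\theta\xi_1-h)=t\psi(\theta)=0. \tag{4.10}$$
Also $d\notin Y$ and $\lambda\notin\Lambda$, because $h\perp Y+\Lambda$, whereas $h^Td=t\|h\|^2\ne0$ and $h^T\lambda=-t\|h\|_B^2\ne0$.

Choose a regular $L$ close to $L^*$, give its answer, and add the two vectors of that answer to $Y$ and $\Lambda$. The answer depends continuously on $L$. Since $d\notin Y$ and $\lambda\notin\Lambda$, so do the enlarged subspaces. By (4.10), perturbations of $u^+$ and $v^+$ make them orthogonal to the new $\Lambda$ and $Y$, respectively. These vectors become $u$ and $v$.

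*Step 5: Nonnegativity.* After Step 4, put $w:=w+\theta c_1$ and $w':=w'+\alpha c_2$. The remaining terms $\theta e_{i_1}$ and $\alpha e_{i_2}$ are nonnegative. Only usable components of $w$ and $w'$ change, each by at most $\alpha/\rho\le1/16$. Hence (4.6) is preserved, as are the support conditions in Case I.

Before the update we had $w^Tc_1=-w_{i_1}$, since $\xi_1\perp w$. Thus $\|w\|^2$ increases by at most
$$2\alpha/16+\alpha^2/\rho<\alpha/4.$$
The same holds for $w'$. Consequently, at most $128T\alpha$ indices have $|w_l|>1/16$ or $|w'_l|>1/16$. By (4.4), each $I_j$ always contains at least
$$N/3-N/16-128T\alpha>N/5$$
usable indices. On the other hand, $2k\rho\le646T\alpha<N/5$. This justifies Step 4 by induction.

*Step 6: The two problems.* After the last query, choose regular subspaces with $v\in L(A)^\perp$ and $u\in L(A')$, as in Step 1. Both give all the recorded answers. By (4.7), $e+u$ is feasible for $A'$, so $\varphi(A')\le N+e^Tu$. Every $z$ feasible for $A$ satisfies
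$$0\le(e+v)^Tz=e^Tz+e^Tv,$$
so $\varphi(A)\ge-e^Tv$. Using (4.5) and the bound on the perturbations, we obtain
$$\varphi(A)-\varphi(A')\ge2\eta N-\epsilon/2>\tfrac32\epsilon N.\qquad\square$$

We can now prove the lower bound in (1.3).

**Theorem 4.1** *Let $0<\epsilon\le1/4$, $1\le K\le\infty$ and $M=2N/\epsilon$, and put*
$$F(z)=\big(z+(M-1)e\big)/\sqrt M. \tag{4.11}$$
*Suppose that a deterministic method, which may know $F$, obtains an $\epsilon$-optimal point of (1.2) with $b=A^Te+e$ for every nondegenerate $A$, using subproblems of thinness at most $K$. Then, for some nondegenerate $A$, it uses more than*
$$10^{-5}\min\Big\{n,\ m,\ \sqrt N+\sqrt{N/(\epsilon K)}\Big\}$$
*subproblems. The same holds if $K$-admissible queries are also allowed and counted.*

**Proof.** Up to an additive constant,
$$f(z)=e^Tz+\frac1{2M}\|z-e\|^2. \tag{4.12}$$
Thus (2.1) holds and $H=I/M$. Substituting $\lambda=\lambda'+d/M$ in (2.3) and scaling the rows gives a query (4.1). Zero semi-axes remain zero, and the others become $(\delta_i^{-2}+M^{-1})^{-1/2}$. This does not increase the ratio of a larger semi-axis to a smaller one. Hence every subproblem is equivalent to one $K$-admissible query.

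If the assertion fails, Proposition 4.2 gives $A$ and $A'$ for which the method returns the same point $\bar z$. Feasibility for $A$ implies $f(\bar z)\ge\varphi(A)$, with $f$ as in (4.12). A point attaining $\varphi(A')$ is nonnegative and has $e^Tz\le N$, so $\|z-e\|^2\le2N^2$. The optimal value for $A'$ is therefore at most $\varphi(A')+\epsilon N/2$. Thus $\bar z$ is not $\epsilon$-optimal for $A'$, a contradiction. □

The problem in Theorem 4.1 is to project the point $-(M-1)e$ onto the feasible region. It is strictly convex, so it also satisfies assumption (2.7) of [16].

To apply the theorem to the method of [16], start that method at $e$ with a threshold $\epsilon_1\le1$. Suppose that it finds the trust region multiplier by a deterministic search based on solutions of (2.3) for trial values. Since $f$ does not increase, (4.12) gives $e^Tz\le N$, so at most $N/32$ variables exceed 32. A free variable is below $\epsilon_1$ only if it has been released, and each multiplier estimate releases at most one variable. The multiplier estimate is itself a query with semi-axes in $\{0,1,\infty\}$. Hence the first $\lfloor N/32\rfloor$ systems are all $(32/\epsilon_1)$-admissible. In the worst case, the method therefore cannot reach an $\epsilon$-optimal point with fewer than
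$$\Omega\big(\min\{n,\ m,\ \sqrt{N\epsilon_1/\epsilon}\}\big)$$
linear systems. Up to logarithmic factors, its threshold must decrease in proportion to $\epsilon$ if it is to match the interior point bound.

## 5. Concluding Remark

For deterministic methods in the subproblem model with $n=O(m)$, we have determined the trade-off between thinness and the number of subproblems up to logarithmic factors. The upper bound uses no active sets and the lower bound allows all of them. Fixing variables can therefore improve the worst case by at most these factors.

The result counts linear solves and makes no claim about running time, since Steps 3 and 4 of the algorithm solve auxiliary convex problems. The upper bound is proved only for affine residuals and a central starting point. The matrices in the lower bound are nondegenerate, but their submatrices may be very ill-conditioned, so active sets may still help on well-conditioned families. Randomized methods, and methods that use the entries of $A$ outside the queries, are not covered.
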